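# How Many Classifiers Does Distributional Robustness Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier drawn at random from an ensemble can withstand adversarial reweighting of the data far better than any single classifier. We ask how many classifiers must be trained and mixed to obtain this benefit. For every convex, permutation-invariant uncertainty set on $N$ points, and every $m$ up to a constant fraction of $N$, we determine the worst-case excess robust risk of ensembles of size $m$ up to universal constants. This covers all $f$-divergence balls and the conditional value at risk. We also show that $m$ calls to weighted empirical risk minimization attain the bound. The result is new even for margin maximization in boosting. There, the number of calls needed for accuracy $\varepsilon\gtrsim N^{-1/2}$ is $\Theta(\log(2+N\varepsilon^2)/\varepsilon^2)$, which improves on the $O(\log N/\varepsilon^2)$ bound of multiplicative weights. Our algorithm runs a center-of-gravity method on a linear sketch of the weights and handles the remaining directions by regularization.

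## 1. Introduction

Distributionally robust learning evaluates a predictor under the worst reweighting of the data in a given uncertainty set. For a single classifier, this criterion may change nothing. With the 0-1 loss and an $f$-divergence ball, the robust risk is a non-decreasing function of the ordinary error (Hu et al., 2018), so empirical risk minimization (ERM) already minimizes it.

Randomization changes the picture (Zhai et al., 2021). Suppose two classifiers err on complementary halves of the data, and the adversary may select any half. Each classifier has robust risk $1$, whereas a fair coin flip between them has robust risk $1/2$. In general, the best randomized classifier may mix a great many members, each of which must be trained and stored.

This raises two questions. How close to the optimum can an ensemble of $m$ classifiers get? Can we get that close while *training* only $m$ classifiers? We answer both in terms of one explicit quantity, $\Gamma_m(\mathcal Q)$, attached to the uncertainty set $\mathcal Q$. With $m$ calls to weighted ERM, excess risk $O(\Gamma_m(\mathcal Q))$ is attainable (Theorem 1). Conversely, on a single instance, every ensemble of size $m$ has excess risk $\Omega(\Gamma_m(\mathcal Q))$ for all uncertainty sets at once (Theorem 2). Section 4 describes the algorithm, and the appendices contain the proofs.

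**Related work:** The best-studied case lets the adversary choose any weights, which corresponds to margin maximization in boosting. Multiplicative weights reaches accuracy $\varepsilon$ in $O(\log N/\varepsilon^2)$ calls (Freund & Schapire, 1999; Rätsch & Warmuth, 2005), and the center-of-gravity method in $O(N\log(1/\varepsilon))$ calls (see Nemirovski & Yudin, 1983). Klein & Young (2015) proved the first bound optimal up to roughly $\sqrt N$ calls, and Nie et al. (2013) conjectured that it stays optimal up to $\Theta(N)$ calls.

Grønlund et al. (2019), the closest work to ours, refuted that conjecture for the *size* of the ensemble. They proved that the optimal gap for size $m$ is of order $\sqrt{\log(eN/m)/m}$. Their algorithm still trains order $\log N/\varepsilon^2$ classifiers, and then prunes them by discrepancy minimization. To our knowledge, the optimal number of *calls* remained open. Related work on sparse approximation and discrepancy includes Mirrokni et al. (2017), Reis & Rothvoss (2022) and Dadush et al. (2022).

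For the conditional value at risk (CVaR) at level $\alpha$, $O(\log(1/\alpha)/\varepsilon^2)$ calls suffice (Warmuth et al., 2008; Zhai et al., 2021). We know of no bounds that are tight in $(N,m,\alpha)$ jointly, or that are tight for general $f$-divergences. The sample complexity of robust classification (Aigner-Horev et al., 2026) is a separate question, which we do not treat.

## 2. Review of Robust Risk and Randomized Ensembles

In this section, we fix the objective and the model of computation. Logarithms are natural, and all constants, including those hidden in $O$, $\Omega$ and $\Theta$, are universal.

**Robust risk:** There are $N\ge2$ training points. We identify a classifier with its loss vector $a\in[0,1]^N$ and write $\mathcal A$ for the compact set of available loss vectors. The 0-1 loss gives $a\in\{0,1\}^N$. Fractional entries also allow each coordinate to stand for a group of points.

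Let $\Delta_N$ be the probability simplex and $u=(1/N,\dots,1/N)$. An *uncertainty set* is a non-empty closed convex set $\mathcal Q\subseteq\Delta_N$ that is invariant under permutations of the coordinates. It necessarily contains $u$. Examples are the $f$-divergence balls $\{q:\frac1N\sum_i f(Nq_i)\le\delta\}$ and the CVaR sets $\{q:\max_i q_i\le 1/(\alpha N)\}$. The robust risk is
$$\mathcal R(a)=\max_{q\in\mathcal Q}\langle q,a\rangle .$$

**Ensembles:** An ensemble of size $m$ predicts with one of at most $m$ classifiers, drawn with arbitrary fixed probabilities. Its loss vector is the corresponding convex combination. The benchmark is the best ensemble of any size:
$$\mathcal R^*=\min_{a\in\operatorname{conv}\mathcal A}\mathcal R(a)=\max_{q\in\mathcal Q}\min_{a\in\mathcal A}\langle q,a\rangle .$$
The *excess risk* of an ensemble is its robust risk minus $\mathcal R^*$.

**Weighted ERM:** A call with weights $q$ returns a minimizer of $\langle q,a\rangle$ over $\mathcal A$. An algorithm knows $\mathcal Q$, makes adaptive calls, and outputs an ensemble of the returned classifiers. We count calls and make no claim about the running time between them.

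## 3. Analysis of the Number of Classifiers

We first define the quantity that governs both bounds.

**Definition 1.** For $1\le m\le N$, put
$$L=\min\Big\{m,\log\frac{eN}{m}\Big\},\qquad \ell_i=\log\frac{eN}{i},\qquad \omega_i=\sqrt{\frac{\min\{L,\ell_i\}}{m}} .$$
Let $|v|_{(1)}\ge\dots\ge|v|_{(N)}$ be the sorted absolute values of the entries of $v$. Define
$$\Gamma_m(\mathcal Q)=\max_{q\in\mathcal Q}\ \sum_{i=1}^N\omega_i\,|q-u|_{(i)} .$$

The sequence $\omega_i$ is non-increasing and lies in $[m^{-1/2},1]$. Up to constants, it lists the absolute quantiles of a Gaussian of variance $1/m$, with the upper tail flattened at height $\sqrt{L/m}$.

**The upper bound:** Our first result holds for arbitrary responses, so it also covers weak learners and approximate ERM.

**Theorem 1.** *There is a constant $C$ such that the following holds for every uncertainty set $\mathcal Q$ and every $1\le m\le N$. A deterministic algorithm chooses $q_1,\dots,q_m\in\mathcal Q$, receives an arbitrary $a_t\in[-1,1]^N$ after choosing $q_t$, and guarantees*
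$$\max_{q\in\mathcal Q}\ \min_{t\le m}\ \langle a_t,q-q_t\rangle\le C\,\Gamma_m(\mathcal Q).\tag{1}$$
*Consequently, the best ensemble of $a_1,\dots,a_m$ has robust risk at most $\max_t\langle q_t,a_t\rangle+C\Gamma_m(\mathcal Q)$. If the responses come from weighted ERM, its excess risk is at most $C\Gamma_m(\mathcal Q)$.*

The proof occupies Section 4 and Appendices A–C.

**The lower bound:** Additional training cannot improve this rate if only $m$ classifiers are kept.

**Theorem 2.** *There are constants $\beta,c>0$ such that, whenever $1\le m\le\beta N$, some set $\mathcal A$ of at most $2m$ loss vectors has the following property. For every uncertainty set $\mathcal Q$, every ensemble of size $m$ has excess risk at least $c\,\Gamma_m(\mathcal Q)$. All losses are $0$ or $1$, except that for odd $N$ one point has constant loss $1/2$.*

Appendix D gives the proof. Some restriction on $m$ is necessary, because Carathéodory's theorem gives excess risk zero for $m>N$.

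**Corollary 1.** *Up to constant factors, $\Gamma_m(\mathcal Q)$ takes the following values. For $m\le\beta N$, they are the optimal worst-case excess risks, both for $m$ calls and for ensembles of size $m$.*

| Uncertainty set | $\Gamma_m(\mathcal Q)$ |
|---|---|
| All of $\Delta_N$ | $\sqrt{L/m}$ |
| CVaR at level $\alpha\le1/2$ | $\sqrt{\min\{L,\log(1/\alpha)\}/m}$ |
| Kullback–Leibler (KL) ball, $f(x)=x\log x$ | $\sqrt{\min\{L,\delta\}/m}$ |
| Pearson ball, $f(x)=(x-1)^2$ | $\sqrt{\min\{L,\log(1+\delta)\}/m}$ |
| $\lVert q-u\rVert_1\le\delta$, with $\delta\le1$ | $\delta\sqrt{L/m}$ |

These values are computed in Appendix E.

**Implication for boosting and zero-sum games:** Take $\mathcal Q=\Delta_N$ and $C'/\sqrt N\le\varepsilon\le c'$, for suitable constants $C',c'$. Inverting the first row shows that accuracy $\varepsilon$ takes
$$\Theta\big(\log(2+N\varepsilon^2)/\varepsilon^2\big)$$
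calls. At $\varepsilon=C'/\sqrt N$ this is $\Theta(N)$, whereas both classical bounds are of order $N\log N$.

**Implication for convex optimization:** Suppose a convex function on $\Delta_N$ has subgradients in $[-1,1]^N$, and let $-a_t$ be such a subgradient at $q_t$. By Eq. (1), the best of $m\le N$ queries is $O(\sqrt{\log(eN/m)/m})$-optimal. The mirror descent bound for this problem is $O(\sqrt{\log N/m})$.

## 4. A Center-of-Gravity Method on a Sketch

In this section, we construct an algorithm that makes $T=O(m)$ calls and has error $O(\Gamma)$, where $\Gamma=\Gamma_m(\mathcal Q)$. Rescaling $m$ then gives Theorem 1. We assume $\Gamma>0$, since otherwise $\mathcal Q=\{u\}$.

**Motivation:** Regret analysis bounds the *average* of $\langle a_t,q-q_t\rangle$ over $t$. On the simplex, that average can be forced to order $\sqrt{\log N/m}$, so we must exploit the *minimum* in Eq. (1). The excess logarithm comes from the few heavy coordinates of $q$. A cutting-plane method would handle them well if we knew which ones they were. We avoid identifying them by applying such a method to a compressed-sensing sketch.

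**Heavy and light weights:** Let $B$ be the unit $\ell_1$ ball of $\mathbb R^N$, and put $k=\lceil m/L\rceil$. Define
$$\varphi(s)=(e+s)\sqrt{\log(e+s)},\qquad \Lambda(y)=\frac1N\sum_i\varphi(N|y_i|).$$
Root-logarithmic regularizers of this kind were used for quantile regret by Negrea et al. (2021). For $w=(z,y)\in\mathbb R^N\times\mathbb R^N$, write $p(w)=\sqrt k\,z+\sqrt m\,y$.

**Lemma 1.** *Every $q\in\mathcal Q$ equals $u+\Gamma p(w^*)$ for some $w^*=(z^*,y^*)$ with $z^*\in B$ and $\Lambda(y^*)\le7$.*

For the rest of this section, assume $\log(eN/m)\le m$. The other case is simpler and is handled in Appendix C. Now $L=\log(eN/m)$, $k\le m$ and $m/L\le k\le2m/L$, so
$$k\log(eN/k)\le(2m/L)(L+\log L)\le4m.\tag{2}$$

**The sketch:** We use the null space property (Garnaev & Gluskin, 1984; see Foucart & Rauhut, 2013, Chapters 9–10). For each $1\le s\le N$, there is a matrix with $O(s\log(eN/s))$ rows such that every vector in its kernel has at most half of its $\ell_1$ norm on any $s$ coordinates. Fix such a matrix $\Phi\in\mathbb R^{d\times N}$ for $s=\min\{3k,N\}$, with linearly independent rows. By Eq. (2), $d=O(m)$.

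Let $\mathcal K=3B\times\mathbb R^N$. For $\xi\in\Phi(3B)$, the *fiber* over $\xi$ is $\{(z,y)\in\mathcal K:\Phi z=\xi\}$.

**The regularizer:** Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(s)=\log(1+N\min\{s,1/k\})$ for $s\ge0$. It behaves like an entropy on small arguments and is linear on large ones. Define
$$F_0(z,y)=k\sum_i\psi(z_i)+m\Lambda(y)^2 .$$

**Lemma 2.** *The function $F_0$ is non-negative and convex, and $F_0(z,y)\le61m$ whenever $z\in3B$ and $\Lambda(y)\le7$. Along any segment within a fiber, with velocity $\dot w=(\dot z,\dot y)$, its second derivative is almost everywhere at least*
$$\frac{k\|\dot z\|_1^2}{16}+\frac{m\|\dot y\|_1^2}{2}\ \ge\ \frac{\|p(\dot w)\|_1^2}{18}.$$

**The algorithm:** We maintain a function $F_t$, equal to $F_0$ plus non-negative convex penalties. Let $w_t(\xi)$ be its minimizer on the fiber over $\xi$, and put
$$G_t(\xi)=F_t(w_t(\xi)),\qquad W_t=\int_{\Phi(3B)}e^{-G_t(\xi)}\,d\xi .$$
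Since $F_t$ is continuous and coercive in $y$, the minimizer exists and is bounded in $\xi$. It is unique by Lemma 2, and measurable because its graph is Borel. Let $\nu_t$ be the probability measure with density $e^{-G_t}/W_t$.

For $t=1,\dots,T$, do the following.

1. Set $p_t=\mathbb E_{\xi\sim\nu_{t-1}}[p(w_{t-1}(\xi))]$ and $c_t=u+\Gamma p_t$.
2. Query a point $q_t\in\mathcal Q$ nearest to $c_t$ in $\ell_1$, and receive $a_t$.
3. Choose $s_t\in[-1,1]^N$ with $\langle s_t,q-c_t\rangle\ge\|q_t-c_t\|_1$ for all $q\in\mathcal Q$. Set $g_t=(a_t+s_t)/2$.
4. Set $F_t(w)=F_{t-1}(w)+\frac1{24}\big(39-\langle g_t,p(w)-p_t\rangle\big)_+$.

The vector $s_t$ exists by the minimax theorem. Steps 2 and 3 follow the constraint reduction of Cutkosky & Orabona (2018). They give $g_t\in[-1,1]^N$ and, for all $q\in\mathcal Q$,
$$\langle a_t,q-q_t\rangle\le\langle a_t,q-c_t\rangle+\|q_t-c_t\|_1\le2\langle g_t,q-c_t\rangle.\tag{3}$$

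**The potential argument:** The map $\xi\mapsto p(w_t(\xi))$ is nonlinear, so the centroid inequality of Grünbaum (1960) does not apply to it directly. We prove a substitute using the curvature of the fibers, which gives progress in every round.

**Lemma 3.** *For every $t$, $W_t\le e^{-1/6}W_{t-1}$.*

On the other hand, a point that avoids all the penalties keeps the potential large.

**Lemma 4.** *Suppose $w^*=(z^*,y^*)$ satisfies $z^*\in B$, $\Lambda(y^*)\le7$, and $\langle g_t,p(w^*)-p_t\rangle\ge39$ for all $t\le T$. Then $W_T\ge e^{-C_1m-T/12}\,W_0$ for a constant $C_1$.*

The two lemmas together rule out such a point once $T>12C_1m$.

## 5. Conclusion

We characterized the cost of restricting a distributionally robust ensemble to $m\le\beta N$ members, for every convex, permutation-invariant uncertainty set. Up to constants, the number of classifiers that must be trained in the worst case equals the number that must be kept. Our algorithm integrates over a log-concave measure in each round. Whether a simple reweighting rule attains the same number of calls remains open.

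## References

- Aigner-Horev, E., Rosenberg, D., and Weiss, R. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.
- Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- Bolley, F. and Villani, C. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse*, 2005.
- Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- Dadush, D., Jiang, H., and Reis, V. A new framework for matrix discrepancy: Partial coloring bounds via mirror descent. *STOC*, 2022.
- Foucart, S. and Rauhut, H. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- Freund, Y. and Schapire, R. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 1999.
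- Garnaev, A. and Gluskin, E. On widths of the Euclidean ball. *Soviet Math. Dokl.*, 1984.
- Grønlund, A., Larsen, K. G., and Mathiasen, A. Optimal minimal margin maximization with boosting. *ICML*, 2019.
- Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- Hu, W., Niu, G., Sato, I., and Sugiyama, M. Does distributionally robust supervised learning give robust classifiers? *ICML*, 2018.
- Klein, P. and Young, N. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
- Mirrokni, V., Paes Leme, R., Vladu, A., and Wong, S. Tight bounds for approximate Carathéodory and beyond. *ICML*, 2017.
- Montgomery-Smith, S. The distribution of Rademacher sums. *Proc. AMS*, 1990.
- Negrea, J., Bilodeau, B., Campolongo, N., Orabona, F., and Roy, D. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*, 2021.
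- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nie, J., Warmuth, M., Vishwanathan, S. V. N., and Zhang, X. Open problem: Lower bounds for boosting with Hadamard matrices. *COLT*, 2013.
- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- Rätsch, G. and Warmuth, M. Efficient margin maximizing with boosting. *JMLR*, 2005.
- Reis, V. and Rothvoss, T. Approximate Carathéodory bounds via discrepancy theory. arXiv preprint, 2022.
- Warmuth, M., Glocer, K., and Vishwanathan, S. V. N. Entropy regularized LPBoost. *ALT*, 2008.
- Zhai, R., Dan, C., Suggala, A., Kolter, J. Z., and Ravikumar, P. Boosted CVaR classification. *NeurIPS*, 2021.

## A. Proofs of Lemmas 1 and 2

**Lemma 1.** Let $v=q-u$, and number the coordinates so that $|v_1|\ge\dots\ge|v_N|$. Put $I=\{i:\ell_i\ge L\}$, and write $v_I$ for $v$ with its entries outside $I$ set to zero. Define
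$$z^*=\frac{v_I}{\Gamma\sqrt k},\qquad y^*=\frac{v-v_I}{\Gamma\sqrt m}.$$
Then $q=u+\Gamma p(w^*)$. The inequality $\sum_i\omega_i|v_i|\le\Gamma$ has three consequences.

- On $I$ we have $\omega_i=\sqrt{L/m}\ge k^{-1/2}$, so $\|z^*\|_1\le1$.
- Outside $I$ we have $\omega_i=\sqrt{\ell_i/m}$, so $\sum_i|y_i^*|\sqrt{\ell_i}\le1$.
- For all $i$ we have $i|v_i|\le\|v\|_1\le\Gamma\sqrt m$, so $|y_i^*|\le1/i$.

The last bound gives $\log(e+N|y_i^*|)\le2\ell_i$. Also $\frac1N\sum_i\ell_i\le2$, because $N!\ge(N/e)^N$. Therefore
$$\Lambda(y^*)\le\frac1N\sum_i(e+N|y_i^*|)\sqrt{2\ell_i}\le2e+\sqrt2<7.\qquad\square$$

**Lemma 2.** With $\lambda=\log(e+s)\ge1$,
$$\varphi'(s)=\sqrt\lambda+\frac1{2\sqrt\lambda}>0,\qquad \varphi''(s)=\frac1{e+s}\Big(\frac1{2\sqrt\lambda}-\frac1{4\lambda^{3/2}}\Big)\ge\frac1{4\varphi(s)}.$$
Thus $\Lambda$ is positive and convex, and $F_0$ is non-negative and convex. For $z\in3B$, Eq. (2) gives $k\sum_i\psi(z_i)\le3k\log(1+N/k)\le12m$. Adding $49m$ gives the bound $61m$.

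Along a segment, the Cauchy–Schwarz inequality gives, almost everywhere,
$$\Lambda''\ge\frac N4\sum_i\frac{\dot y_i^2}{\varphi(N|y_i|)}\ge\frac{\|\dot y\|_1^2}{4\Lambda}.$$
Hence $(\Lambda^2)''\ge2\Lambda\Lambda''\ge\|\dot y\|_1^2/2$.

Next, let $S=\{i:|z_i|<1/k\}$. Its complement has at most $3k$ elements. Within a fiber $\Phi\dot z=0$, so $\|\dot z_S\|_1\ge\|\dot z\|_1/2$. It follows that
$$\sum_i\psi''(z_i)\dot z_i^2\ge\sum_{i\in S}\frac{\dot z_i^2}{|z_i|+1/N}\ge\frac{\|\dot z_S\|_1^2}{4}\ge\frac{\|\dot z\|_1^2}{16}.$$
The final inequality of the lemma follows from $x^2/16+x'^2/2\ge(x+x')^2/18$ and the triangle inequality. $\square$

## B. Proofs of Lemmas 3 and 4

**Lemma 3.** We drop the subscript $t-1$ from $F$, $G$, $W$, $\nu$ and $w(\cdot)$. The penalties are convex, so Lemma 2 and the optimality of $w(\xi)$ imply
$$F(w)\ge G(\xi)+\tfrac1{36}\|p(w)-p(w(\xi))\|_1^2\tag{4}$$
for all $w$ in the fiber over $\xi$.

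Let $X(\xi)=\langle g_t,p(w(\xi))\rangle$. Under $\nu$, this is a bounded random variable with mean $\bar X=\langle g_t,p_t\rangle$. We first show that
$$\nu(X\le\bar X+9)\ge1/4.\tag{5}$$

For $r\in\mathbb R$, define
$$G(\xi,r)=\inf\{F(w):\ w=(z,y)\in\mathcal K,\ \Phi z=\xi,\ \langle g_t,p(w)\rangle\le r\},$$
with $\inf\emptyset=\infty$. This is a partial minimum of a convex function under jointly convex constraints, so it is convex in $(\xi,r)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence
$$H(r)=\frac1W\int e^{-G(\xi,r)}\,d\xi$$
is log-concave.

If $X(\xi)\le r$, then $G(\xi,r)=G(\xi)$. In every case, Eq. (4) and $\|g_t\|_\infty\le1$ give $G(\xi,r)\ge G(\xi)+(X(\xi)-r)_+^2/36$. Writing $D(r)=\nu(X\le r)$, we obtain
$$D(r)\le H(r)\le\mathbb E_\nu\exp\big(-(X-r)_+^2/36\big).$$
The variable $D(X)$ stochastically dominates the uniform distribution on $[0,1]$. Jensen's inequality therefore gives
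$$\log H(\bar X)\ge\mathbb E_\nu\log H(X)\ge\mathbb E_\nu\log D(X)\ge\int_0^1\log s\,ds=-1.$$
Thus $e^{-1}\le H(\bar X)\le\nu(X\le\bar X+9)+e^{-9/4}$. Since $e^{-1}-e^{-9/4}>1/4$, this proves Eq. (5).

Now fix $\xi$ with $X(\xi)\le\bar X+9$. For $w$ in its fiber, put $\rho=\|p(w)-p(w(\xi))\|_1$. Then $\langle g_t,p(w)-p_t\rangle\le9+\rho$, so
$$F_t(w)-G(\xi)\ge\frac{\rho^2}{36}+\frac{(30-\rho)_+}{24}\ge1.$$
Here the first term is at least $1$ when $\rho\ge6$, and the second when $\rho\le6$. Hence $G_t\ge G+1$ on a set of $\nu$-measure at least $1/4$, and $G_t\ge G$ everywhere. We conclude that
$$W_t/W=\mathbb E_\nu e^{G-G_t}\le1-\tfrac14(1-e^{-1})\le e^{-1/6}.\qquad\square$$

**Lemma 4.** We use Maurey's sampling argument. Each $z\in B$ is the mean of a distribution on the $2N$ signed basis vectors. The average $\hat z$ of $k$ independent draws from it satisfies $\mathbb E|\langle g_t,z-\hat z\rangle|\le k^{-1/2}$ for every $t$. Therefore $B$ is covered by the compact sets
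$$E_{\hat z}=\Big\{z\in B:\ \sum_{t\le T}|\langle g_t,z-\hat z\rangle|\le T/\sqrt k\Big\},$$
where $\hat z$ ranges over all averages of $k$ signed basis vectors. By Eq. (2), the number of these averages is at most
$$\binom{2N+k-1}{k}\le(3eN/k)^k\le e^{6m}.$$
Let $V>0$ be the $d$-dimensional volume of $\Phi(B)$. One of the covering sets, say $E$, satisfies $\operatorname{vol}\Phi(E)\ge e^{-6m}V$.

Fix $z_0\in E$. For every $z\in E$, the point $w=(z^*+z-z_0,\,y^*)$ lies in $\mathcal K$, and $F_0(w)\le61m$ by Lemma 2. All penalties vanish at $w^*$, so their total at $w$ is at most
$$\frac{\sqrt k}{24}\sum_{t\le T}|\langle g_t,z-z_0\rangle|\le\frac T{12}.$$
Hence $G_T\le61m+T/12$ on a translate of $\Phi(E)$, which gives $W_T\ge e^{-67m-T/12}V$. Finally, $W_0\le3^dV$ because $G_0\ge0$, and $d=O(m)$. $\square$

## C. Proof of Theorem 1

Fix an integer $C_0>\max\{12C_1,294\}$. We first show that $T=C_0m$ calls make the left side of Eq. (1), with the minimum taken over $t\le T$, at most $80\Gamma_m(\mathcal Q)$. Fix $q\in\mathcal Q$, and take $w^*$ from Lemma 1. By Eq. (3),
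$$\langle a_t,q-q_t\rangle\le2\Gamma\langle g_t,p(w^*)-p_t\rangle.$$
It suffices to find a round in which the last inner product is at most $40$.

**Case 1: $\log(eN/m)\le m$.** If there were no such round, Lemmas 3 and 4 would give $T/6\le C_1m+T/12$. This contradicts the choice of $C_0$.

**Case 2: $\log(eN/m)>m$.** Here $k=1$. Run the algorithm with the variable $z$ and the sketch removed. That is, use $F_0(y)=m\Lambda(y)^2$, $p(y)=\sqrt m\,y$ and $p_t=p(\arg\min F_{t-1})$.

Eq. (4) still holds, with $G=\min F_{t-1}$. The last paragraph of the proof of Lemma 3 then shows that $\min F_t\ge\min F_{t-1}+1$. Since $F_0(y^*)\le49m<T$, some penalty is positive at $y^*$. In that round $\langle g_t,\sqrt m\,y^*-p_t\rangle<39$. Adding $\langle g_t,z^*\rangle\le1$ gives the claim.

**Rescaling.** Suppose the budget is $m\ge C_0$. Run the algorithm with parameter $m'=\lfloor m/C_0\rfloor\ge m/(2C_0)$, and query $u$ in any remaining rounds. Replacing $m$ by $m'$ multiplies $L$ by at most $1+\log(2C_0)$, so
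$$\Gamma_{m'}(\mathcal Q)\le\sqrt{2C_0(1+\log(2C_0))}\ \Gamma_m(\mathcal Q).$$
If $m<C_0$, the query $q_1=u$ already gives $\langle a_1,q-u\rangle\le\|q-u\|_1\le\sqrt{C_0}\,\Gamma_m(\mathcal Q)$. This proves Eq. (1).

Finally, the minimax theorem gives
$$\min_{\mu\in\Delta_m}\mathcal R\Big(\sum_t\mu_ta_t\Big)=\max_{q\in\mathcal Q}\min_t\langle q,a_t\rangle\le\max_t\langle q_t,a_t\rangle+C\Gamma_m(\mathcal Q).$$
For weighted ERM, $\langle q_t,a_t\rangle\le\mathcal R^*$ because $q_t\in\mathcal Q$. $\square$

## D. Proof of Theorem 2

Call $\mu\in\Delta_{2m}$ *sparse* if it has at most $m$ non-zero entries. The constant $\beta\le1/3$ will be chosen sufficiently small.

**Step 1: A balanced random row.** Choose a uniformly random perfect matching of $\{1,\dots,2m\}$. Independently in each pair, assign $+1$ to a random member and $-1$ to the other. Let $P$ be the law of the resulting vector $x$, whose entries sum to zero. We claim that, for every sparse $\mu$ and integer $1\le t\le m$,
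$$P\Big(\langle x,\mu\rangle\ge\tfrac1{12}\sqrt{t/m}\Big)\ge32^{-t}.\tag{6}$$

Given the matching, $\langle x,\mu\rangle$ is a Rademacher sum with $m$ coefficients $\gamma_{\{j,j'\}}=|\mu_j-\mu_{j'}|$. Each index in the support of $\mu$ is matched outside the support with probability at least $1/2$. Thus $\mathbb E\|\gamma\|_1\ge1/2$. Since $\|\gamma\|_1\le1$, we have $\|\gamma\|_1\ge1/4$ with probability at least $1/3$.

We now use the blocking argument of Montgomery-Smith (1990). Split the pairs into $t$ blocks of size at most $2m/t$. The sum $Z$ over a block $S$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,
$$Z\ge\tfrac12\|\gamma_S\|_2\ge\tfrac12\sqrt{t/(2m)}\,\|\gamma_S\|_1.$$
The blocks are independent given the matching. Hence $\langle x,\mu\rangle\ge\frac18\sqrt{t/(2m)}$ with probability at least $\frac13(3/32)^t$, which implies Eq. (6).

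**Step 2: Selecting the rows.** Let $n=\lfloor N/2\rfloor$, and let $P_n$ be the empirical law of $n$ independent draws from $P$. For a class of sets with growth function $\Pi$, the Vapnik–Chervonenkis relative deviation inequality (see Anthony & Bartlett, 1999) states that
$$\Pr\Big[\exists S:\ P(S)-P_n(S)>\eta\sqrt{P(S)}\Big]\le4\,\Pi(2n)\,e^{-n\eta^2/4}.$$
For halfspaces in $\mathbb R^{2m}$, $\log\Pi(2n)\le3m\log(eN/m)$. The right side is therefore below $1$ for some $\eta^2=O(\frac mN\log\frac{eN}m)=O(\sqrt{m/N})$. Using $\eta\sqrt P\le(P+\eta^2)/2$, we can fix a sample such that
$$P_n(S)\ge P(S)/2-C_2\sqrt{m/N}\quad\text{for all halfspaces }S,\tag{7}$$
where $C_2$ does not depend on $\beta$.

Let $M\in\mathbb R^{N\times2m}$ have as rows the sampled vectors, their negatives, and a zero row if $N$ is odd. Classifier $j$ has loss $(1+M_{ij})/2$ at point $i$. Every row of $M$ sums to zero, so the uniform mixture has loss $1/2$ at every point. Hence $\mathcal R^*\le1/2$. It remains to show that $\max_{q\in\mathcal Q}\langle q,M\mu\rangle=\Omega(\Gamma_m(\mathcal Q))$ for every sparse $\mu$.

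**Step 3: The profile of a sparse ensemble.** Let $b_1\ge\dots\ge b_N$ be the sorted entries of $M\mu$. By construction, $b_{N+1-i}=-b_i$. Put $J=\lfloor\beta N\rfloor\ge\beta N/2$. For $i\le J$, let
$$r=\frac{\max\{i,m\}}N\le\beta,\qquad t=\min\Big\{m,\Big\lfloor\frac{\log(1/r)}{3\log32}\Big\rfloor\Big\}.$$
For small $\beta$ we have $t\ge1$, and in any case $32^{-t}\ge r^{1/3}$. By Eqs. (6) and (7), the number of entries of $b$ that are at least $\frac1{12}\sqrt{t/m}$ is at least
$$n\big(r^{1/3}/2-C_2r^{1/2}\big)\ge rN\ge i,$$
again for small $\beta$. Moreover, $t=\Omega(\min\{m,\log(e/r)\})$, and $\min\{m,\log(e/r)\}=m\omega_i^2$. Therefore, for a constant $c_1>0$,
$$b_i\ge c_1\omega_i\qquad\text{for all } i\le J.\tag{8}$$

**Step 4: The adversary.** Let $q$ attain $\Gamma_m(\mathcal Q)$, and let $v_1\ge\dots\ge v_N$ be the sorted entries of $q-u$. By permutation invariance, the adversary may order its weights in the same way as the losses. Put $h_i=v_i-v_{N+1-i}$, which is non-negative for $i\le N/2$. Since $\sum_ib_i=0$, Eq. (8) gives
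$$\max_{q'\in\mathcal Q}\langle q',M\mu\rangle\ge\sum_iv_ib_i=\sum_{i\le N/2}h_ib_i\ge c_1\sum_{i\le J}h_i\omega_i.\tag{9}$$

Let $V_\pm(j)$ be the sum of the $j$ largest entries of $\pm v$. Both functions are concave and vanish at $0$ and $N$. Hence $V_\pm(j')\le2V_\pm(j)$ whenever $j'\le j\le N/2$. Separating the $j$ entries of largest magnitude by sign, we get, for $j\le N/2$,
$$\sum_{i\le j}|v|_{(i)}\le2V_+(j)+2V_-(j)=2\sum_{i\le j}h_i.$$
The sequences $\omega_i$ and $\omega_i|v|_{(i)}$ are non-increasing. Summation by parts therefore yields
$$\sum_{i\le J}h_i\omega_i\ge\frac12\sum_{i\le J}\omega_i|v|_{(i)}\ge\frac J{2N}\,\Gamma_m(\mathcal Q)\ge\frac\beta4\,\Gamma_m(\mathcal Q).$$
Together with Eq. (9), this proves the theorem with $c=c_1\beta/8$. $\square$

## E. Proof of Corollary 1

Write $\sigma=\sqrt m\,\Gamma_m(\mathcal Q)$. Let $\kappa$ be $\infty$, $\log(1/\alpha)$, $\delta$ and $\log(1+\delta)$ in the first four rows, respectively. We show that $\sigma=\Theta(\sqrt{\min\{L,\kappa\}})$.

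**Upper bounds.** Since $\|q-u\|_1\le2$, we have $\sigma\le2\sqrt L$. Every $q$ in these four sets has $K:=\mathrm{KL}(q\|u)\le\kappa$. For the Pearson ball, this follows from Jensen's inequality.

Number the coordinates by decreasing $|q_i-1/N|$. The variational formula for relative entropy gives
$$\sum_iq_i\ell_i\le2K+2\log\Big(\frac1N\sum_ie^{\ell_i/2}\Big)\le2K+2\log(2\sqrt e)\le2K+3.$$
Also $\sum_i(\sqrt{q_i}-\sqrt{1/N})^2\le\min\{2,K\}$ and $\frac1N\sum_i\ell_i\le2$. The Cauchy–Schwarz inequality now gives a weighted Pinsker inequality (cf. Bolley & Villani, 2005):
$$\Big(\sum_i|q_i-1/N|\sqrt{\ell_i}\Big)^2\le\min\{2,K\}\cdot2(2K+5)\le18K.$$
Thus $\sigma\le\sqrt{18\kappa}$.

**Lower bounds.** If $\kappa\ge\log2$, let $q$ be uniform on $j=\max\{1,\lceil Ne^{-\kappa}\rceil\}$ points. This vector is feasible in all four cases. It satisfies $1-j/N\ge1/3$ and $\ell_j\ge\min\{L,\kappa\}$, so $\sigma\ge\frac13\sqrt{\min\{L,\kappa\}}$.

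The case $\kappa<\log2$ arises only for the KL and Pearson balls. Give $\lfloor N/2\rfloor$ points weight $(1+\sqrt\kappa)/N$, equally many points weight $(1-\sqrt\kappa)/N$, and any remaining point weight $1/N$. Both divergences are then at most $\kappa\le\delta$, and $\sigma\ge\|q-u\|_1\ge\frac23\sqrt\kappa$.

**The last row.** The bound $\sigma\le\delta\sqrt L$ is immediate. The feasible point $q=(1-\delta/2)u+(\delta/2)e_1$, where $e_1$ is the first basis vector, gives $\sigma\ge\delta\sqrt L/4$. $\square$
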